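# A Square-Root Law in the Number of Agents for Sequential Updates in Cooperative Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential trust region methods update cooperating agents one after another, reusing a single batch of data through importance sampling. The variance of this reweighting can grow exponentially with the number of agents, so it is unclear how often a team must collect new data. In this work, we answer this question for all algorithms, up to a logarithmic factor. We measure error by NashConv, the sum of the agents' best-response gaps. With $N$ agents and $A$ actions per agent, reaching error $\varepsilon$ takes $\widetilde\Theta(\sqrt{N\min\{A,N\}}/\varepsilon)$ batches of polynomial size. The upper bound is attained by a sample-based sequential method whose importance ratio has constant variance. It extends to Markov games, with further factors for the states, horizon and distribution mismatch. The lower bound holds even for randomized algorithms that receive exact advantages of polynomially many policies per iteration. We also show that reaching a deterministic joint policy takes $N^{1-o(1)}/\varepsilon$ iterations, even with two actions.

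## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), $N$ agents share one reward, and most practical methods give each agent its own independent policy. Trust region methods train these policies in iterations. Each iteration deploys a joint policy, collects a batch, and improves the policy on that batch.

MAPPO [3] updates all agents at once. HATRPO and HAPPO [2] update them in turn, which guarantees improvement if each agent is evaluated against its already updated predecessors. To avoid collecting $N$ batches per sweep, they reweight one batch by the product of the predecessors' probability ratios. Le and Ta [1] show that the variance of this product can grow exponentially with $N$. They propose to clip it, and they leave a sample-based analysis open.

Behind the choice of estimator lies a question about the problem itself: *how many batches does a team of $N$ agents need?* If some estimator could deliver the benefit of a whole sweep, the answer would not depend on $N$. If reuse were useless, the team would pay one batch per agent. We show that the answer is $\sqrt N$ for small action sets, and that it rises to $N$ as the number of actions approaches $N$. Our contributions are as follows.

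- We give a sequential method in which all agents share one variance budget. It reaches NashConv $\varepsilon$ in $O(\sqrt{N\min\{A,N\}}/\varepsilon)$ iterations from sampled trajectories (Theorem 1). The best earlier bound we know is $O(N/\varepsilon)$, by coordinate ascent [5].
- We prove a lower bound that matches up to a logarithmic factor for every inverse-polynomial $\varepsilon$ (Theorem 2). It allows randomization and exact linear measurements of the reward. It therefore covers every estimator and clipping rule, as well as exact-gradient dynamics.
- We show that the speedup requires stochastic policies (Corollary 3), and that a globally optimal policy requires exponentially many exact evaluations (Proposition 4).

Section 2 presents the setting and the motivation. Section 3 describes the method, and Section 4 gives the lower bound. Related work and conclusions are in Sections 5 and 6. All proofs are in Appendix A.

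## 2 Motivation

### 2.1 Background and Preliminaries

**Problem formulation.** A cooperative Markov game has $N$ agents, $S$ states, $A\ge2$ actions per agent, a common reward $r(s,\boldsymbol a)\in[0,1]$, an initial distribution $\rho$ and a discount factor $\gamma<1$. Let $H=1/(1-\gamma)$. A joint policy $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$ is always a product of stationary policies. Its normalized return is
$$J(\boldsymbol\pi)=(1-\gamma)\,\mathbb E\sum_t\gamma^tr_t\in[0,1],$$
and $d^{\boldsymbol\pi}$ is its discounted state distribution.

**Notations.** Let $Q^i_{\boldsymbol\pi}(s,b)\in[0,H]$ be the usual Q function when agent $i$ plays $b$ and the other actions are averaged out. Let $A^i_{\boldsymbol\pi}(s,b)$ be the corresponding advantage. A *block* is a pair $x=(i,s)$. We write
$$\pi_x=\pi^i(\cdot|s),\qquad g_x(b)=d^{\boldsymbol\pi}(s)A^i_{\boldsymbol\pi}(s,b).$$
Thus $\langle g_x,\pi_x\rangle=0$ and $\|g_x\|_\infty\le H$. The point mass at $b$ is $e_b$, and $\chi^2(q\|p)=\sum_b(q_b-p_b)^2/p_b$.

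**Nash policy.** We use the following standard measure of distance from equilibrium [4].

**Definition 1.** The NashConv of a joint policy is
$$\mathrm{NC}(\boldsymbol\pi)=\sum_{i=1}^N\Big(\max_{\widetilde\pi^i}J(\widetilde\pi^i,\boldsymbol\pi^{-i})-J(\boldsymbol\pi)\Big).$$

Let $D=\sup_{\boldsymbol\pi,\widetilde{\boldsymbol\pi}}\|d^{\widetilde{\boldsymbol\pi}}/d^{\boldsymbol\pi}\|_\infty$ be the distribution mismatch coefficient. The performance difference lemma [6] gives
$$\mathrm{NC}(\boldsymbol\pi)\le D\,\mathcal G(\boldsymbol\pi),\qquad\text{where}\quad \mathcal G(\boldsymbol\pi)=\sum_x\max_b g_x(b).\tag{1}$$
In a game with one state, $D=1$ and $\mathrm{NC}=\mathcal G$.

### 2.2 The cost of a sweep

Convergence results usually bound the largest individual gap, which can say little about a large team. Consider a majority game like the one in [1], where the reward is 1 if most agents choose the first of two actions and 0 otherwise. The uniform policy loses about half of the optimal return, yet every individual gap is $\Theta(N^{-1/2})$. NashConv detects this loss.

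NashConv is also the error term in price-of-anarchy arguments, which add up unilateral gains [7]. If the team's payoff is a sum of $N$ local rewards in $[0,1]$, the NashConv of the normalized game is the average gap per agent.

Updating only the agent with the largest gap gains at least $\mathrm{NC}/N$, so $N/\varepsilon$ updates suffice. Sequential methods try to perform $N$ updates on each batch.

**Can a better estimator support a whole sweep?** To rule this out, we need a model that contains all estimators. It is enough to consider games with one state.

**Definition 2.** A *$(K,B)$-algorithm* runs for $K$ iterations. In each, it chooses $B$ real weight functions $w$ on joint actions and then receives the exact values $\sum_{\boldsymbol a}w(\boldsymbol a)r(\boldsymbol a)$. It may use randomness, all earlier answers and unlimited computation. It then outputs a joint policy.

A sampled reward costs one query. The exact advantages of all agents at any one policy cost $NA$ queries. Any reweighting, clipping or critic fitting on these answers is free. An idealized sweep, with a new exact evaluation after each agent, counts as $N$ iterations.

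## 3 Method

### 3.1 Sequential updates with a shared trust region

If each of $N$ agents moves an interior policy by $N^{-1/2}$, the joint importance ratio has constant variance. To first order, such a move gains $\mathrm{NC}/\sqrt N$. Two things can spoil this estimate: the agents' moves may interfere, and a good action may have tiny probability. We handle the first by repeated sweeps. We handle the second by a logarithmic barrier and an occasional large step of a single agent.

For a target accuracy $\varepsilon\in(0,1)$, set
$$\tau=\frac{\varepsilon}{7NSA},\qquad \beta=\max\Big\{\frac{\varepsilon}{20}\sqrt{\frac{H}{NSA}},\ \frac{\varepsilon}{7NS}\Big\},\qquad \eta=\frac{\varepsilon}{8NSH},\qquad \zeta=\frac{\beta\eta^2}{4}.$$
Note that $A\tau\le\beta\le\sqrt H$ and $\zeta\le\beta$.

Each iteration starts from an anchor policy $\bar{\boldsymbol\pi}$. Its trust region is
$$\chi^2(\boldsymbol\pi):=\sum_x\chi^2(\pi_x\|\bar\pi_x)\le\frac1{4H}.\tag{2}$$
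The batch is collected with the policy $\nu_x=(1-\omega)\bar\pi_x+\omega\,\mathrm{Unif}$, where $\omega=1/(8NH)$. Each trajectory runs to time $t_1+t_2$, where $t_1,t_2$ are independent and take the value $t\ge0$ with probability $(1-\gamma)\gamma^t$. For the current policy $\boldsymbol\pi$ and a block $x=(i,s)$, define
$$\Re=\prod_{t=0}^{t_1+t_2}\frac{\boldsymbol\pi(\boldsymbol a_t|s_t)}{\boldsymbol\nu(\boldsymbol a_t|s_t)},\qquad \widehat Q_x(b)=H\,\Re\,\frac{\mathbf 1\{s_{t_1}=s,\ a^i_{t_1}=b\}}{\pi_x(b)}\,r_{t_1+t_2}.$$
The estimate $\hat g_x$ is obtained by averaging $\widehat Q_x$ over trajectories and subtracting its mean under $\pi_x$. The surrogate objective of block $x$ is the concave function
$$\mathcal L_x(q)=\langle\hat g_x,q\rangle+\tau\sum_b\log q_b-\beta\,\chi^2(q\|\bar\pi_x).$$

**Algorithm 1 (Sequential updates with a shared trust region).** Start from the uniform policy $\boldsymbol\pi$ and repeat the following iteration.

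1. Set $\bar{\boldsymbol\pi}\leftarrow\boldsymbol\pi$ and collect one batch with $\boldsymbol\nu$.
2. Sweep repeatedly over the blocks. At block $x$, compute $\hat g_x$ from an unused part of the batch.
   - (a) If $\hat g_x(b)\ge6\beta$ for some $b$, set $\pi_x\leftarrow(1-\frac1{2H})\pi_x+\frac1{2H}e_b$ and end the iteration.
   - (b) Otherwise let $q$ maximize $\mathcal L_x$ over the simplex. If $\mathcal L_x(q)\ge\mathcal L_x(\pi_x)+4\zeta$, set $\pi_x\leftarrow(1-t)\pi_x+tq$ with $t=\zeta/H^2$.
   - (c) If (2) now fails, end the iteration.
3. If a whole sweep changes nothing, return $\boldsymbol\pi$.

Every estimate is made inside the trust region, so the ratio needs no clipping.

**Lemma 1 (Variance Bound).** If (2) holds, then $\mathbb E\,\Re^2\le15$. Moreover, $\widehat Q_x(b)$ has mean $d^{\boldsymbol\pi}(s)Q^i_{\boldsymbol\pi}(s,b)$ and second moment at most $120H^3NA$.

### 3.2 Convergence Analysis

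We measure progress by the regularized return
$$\Phi(\boldsymbol\pi)=J(\boldsymbol\pi)+\tau\sum_{x,b}\log\big(A\pi_x(b)\big).$$
It is nonnegative at the uniform policy, and $\Phi\le J\le1$ by Jensen's inequality. Call an estimate *accurate* if $\|\hat g_x-g_x\|_\infty\le\zeta$.

**Lemma 2 (Policy Improvement Bound).** While all estimates are accurate, each iteration uses at most $NS(1+H^2/\zeta^2)$ estimates. Each iteration that ends in step (a) or (c) increases $\Phi$ by at least $\beta/(4H)$.

The next lemma is the source of the square root. It charges each block's gap to that block's share of the budget (2).

**Lemma 3 (Gap at a Stable Sweep).** If a sweep with accurate estimates changes nothing, then $\mathcal G(\boldsymbol\pi)\le\varepsilon$.

**Theorem 1.** Let $\varepsilon,\delta\in(0,1)$. Batches of $\mathrm{poly}(N,S,A,H,1/\varepsilon,1/\delta)$ trajectories suffice for the following to hold with probability at least $1-\delta$. Algorithm 1 stops after at most
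$$1+\frac{\min\{80\sqrt{NSAH},\ 28NSH\}}{\varepsilon}$$
iterations, and its output satisfies $\mathcal G(\boldsymbol\pi)\le\varepsilon$ and $\mathrm{NC}(\boldsymbol\pi)\le D\varepsilon$.

The proofs are in Appendix A.1.

### 3.3 Discussion

Table 1 compares iteration counts in one-state games. The earlier results are stated for the largest gap, and we convert them by requiring that gap to be at most $\varepsilon/N$.

**Table 1.** Iterations needed for $\mathrm{NC}\le\varepsilon$. The constant $c_0$ depends on the instance.

| Method | Feedback | Iterations |
|---|---|---|
| Projected Q-ascent [8] | exact | $O(N^3A/\varepsilon^2)$ |
| Clipped sequential updates, as stated in [1] | exact sweeps | $O(N^3\log A/\varepsilon^2)$ |
| Independent natural policy gradient [9] | exact | $O(N^{5/2}/(c_0\varepsilon^2))$ |
| Coordinate ascent [5] | samples | $O(N/\varepsilon)$ |
| Algorithm 1 | samples | $O(\sqrt{N\min\{A,N\}}/\varepsilon)$ |
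| Any algorithm (Theorem 2) | exact | $\widetilde\Omega(\sqrt{N\min\{A,N\}}/\varepsilon)$ |

**HAPPO** gives every agent its own trust region, so the joint divergence can grow with $N$. **Clip-HAPPO** [1] keeps these regions and truncates the ratio, which introduces bias. **Algorithm 1** keeps the estimate unbiased and collects new data when the common budget is spent. The next section shows that, with polynomial batches, no other design improves its worst-case iteration count by more than a logarithmic factor.

## 4 Lower Bound

### 4.1 Main results

**Theorem 2.** For every $\alpha\ge1$ there is $c>0$ with the following property. Suppose that $N\ge1/c$, $A\ge2$, $N\le B\le e^{cN}$, $N^{-\alpha}\le\varepsilon\le10^{-3}$, and
$$K\le\frac c\varepsilon\,\min\Big\{\sqrt{\frac{NA}{\log B}},\ \frac N{\log B}\Big\}.$$
Then for every $(K,B)$-algorithm there is a one-state cooperative game on which its output has $\mathrm{NC}>\varepsilon$ with probability at least $9/10$.

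Suppose that $A$, $B$ and $1/\varepsilon$ are polynomial in $N$. Theorems 1 and 2 then differ by $O(\sqrt{\log N})$ when $A\le N/\log N$, and by $O(\log N)$ in general. For $A\ge N$, updating one agent per batch is already optimal up to this factor. For any $A$, an iteration count independent of $N$ requires $B=e^{\Omega(N)}$.

The speedup in Theorem 1 disappears if the output must be deterministic.

**Corollary 3.** Fix $\alpha\ge1$ and $\kappa\in(0,1)$. Let $A=2$, $B\le N^\alpha$ and $N^{-\alpha}\le\varepsilon\le10^{-3}$. Suppose a $(K,B)$-algorithm outputs a deterministic joint policy with $\mathrm{NC}\le\varepsilon$ with probability at least $1/2$ in every one-state game. Then $K=\Omega(N^{1-\kappa}/\varepsilon)$.

Le and Ta [1] also ask whether independent actors can reach a globally optimal policy. The next bound shows that exact advantages cannot make this efficient. It is essentially the known difficulty of locating a spike by linear measurements [13, 14].

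**Proposition 4.** There is an absolute constant $c>0$ such that, if $1\le KB\le cA^N/(N\log A)$, every $(K,B)$-algorithm is at least $1/8$-suboptimal with probability at least $9/10$ in some one-state game.

### 4.2 Construction of the hard game

We build a reward that has no approximate equilibrium, pure or mixed, until the agents match the last of a long sequence of hidden joint actions. We then show that each iteration uncovers only one of them.

A *register* is a set of $n$ agents, where $n$ is a constant fraction of $N$. A *target* on a register is a vector $\theta\in[A]^n$. Let $u$ be the fraction of the register that plays according to $\theta$. A bar denotes the mean under the joint policy being considered. The target is *active* if $\bar u\ge0.7$ and *complete* if $\bar u\ge0.9$.

For a function $G$ of the joint action and product policies $\boldsymbol\pi,\boldsymbol q$, define
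$$\mathrm{Gain}_G(\boldsymbol\pi,\boldsymbol q)=\mathbb E_{\boldsymbol a\sim\boldsymbol\pi}\sum_{i}\sum_bq^i(b)\big[G(b,\boldsymbol a^{-i})-G(\boldsymbol a)\big].\tag{3}$$
In the game with reward $G$, we have $\mathrm{NC}(\boldsymbol\pi)=\max_{\boldsymbol q}\mathrm{Gain}_G(\boldsymbol\pi,\boldsymbol q)$.

**Definition 3.** A *gadget of strength $\mu$* is a $[0,1]$-valued function $G$ of the actions in some internal registers and of two fractions $u_{\rm in},u_{\rm out}$. These fractions belong to an input and an output target on two further registers, called terminals. We require:

1. $G$ is nondecreasing in $u_{\rm in}$ and $u_{\rm out}$.
2. Whenever the input is active and the output is not complete under $\boldsymbol\pi$, some $\boldsymbol q$ has $\mathrm{Gain}_G(\boldsymbol\pi,\boldsymbol q)\ge\mu$. On each terminal, this $\boldsymbol q$ either equals $\boldsymbol\pi$ or plays the target.

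In the next two lemmas, $N$ is sufficiently large and $\ell$ is a parameter with
$$3\log N\le\ell\le n/4096,\qquad 2\le A\le n/(200\ell).\tag{4}$$
Put $m=n/A$, $L=\sqrt{8m\ell}$ and $T=\lfloor n/(32L)\rfloor$. Then $5L\le m$ and $T=\Theta(\sqrt{nA/\ell})$.

**Lemma 4 (Chain).** Let $\theta_1,\dots,\theta_T$ be targets on one register, any two of which agree in at least $m-L$ positions. Then the function (7) in Appendix A.2 is a gadget of strength $1/200$.

Each link pays about $1/T$ for $O(L)$ extra matches with the next target. Any agent can supply a match, so the gains add up to a constant. The shape of the chain comes from Carmon et al. [11]. The new point is that it creates no equilibria on the boundary of the policy space either.

For smaller $\varepsilon$ the sequence must be longer, so registers must be reused.

**Lemma 5 (Composition).** Let $1\le W\le N^{1/4}$, $\mu\le1/200$ and $\mu/(100W)\ge N^{-\alpha}$. Suppose $G_1,\dots,G_W$ are gadgets of strength $\mu$ with $R$ internal registers each, where the output of $G_k$ is the input of $G_{k+1}$. Then the function (9) in Appendix A.2 is a gadget of strength $\mu/(100W)$ with $9R+10$ internal registers.

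An extra register acts as a pointer that switches on only a few consecutive gadgets. The pointer gains by moving forward when nearby targets are complete, and by moving back when none is active. The backward slope follows Aldous's construction for local search [12].

Exact queries pose a further difficulty, because they detect an exponentially rare feature that sampling would miss. We conceal such features under tiny Gaussian noise whose covariance is built from the features themselves.

**Lemma 6 (Masking).** Let $\theta=(\theta_1,\dots,\theta_M)$ have independent, finitely supported components. Let $f,h_1,\dots,h_Z$ be functions of the joint action determined by $\theta$, with $\mathbb E\,h_p(\boldsymbol a)^2\le\delta$ for all $p$ and $\boldsymbol a$, where $\delta>0$. Suppose that for each $k\le K$ there is a fixed index set $\mathcal H_k$ such that
$$f=f_k+\sum_{p\in\mathcal H_k}c_ph_p.$$
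Here $f_k$ depends only on $\theta_{\le k}$, each $h_p$ with $p\in\mathcal H_k$ is independent of $\theta_{<k}$, and the scalars $c_p\in[-1,1]$ may depend on $\theta$.

Then there is a centered Gaussian function $\xi$, independent of $\theta$, with $\mathrm{Var}\,\xi(\boldsymbol a)\le10^4KBZ^3\delta$ and the following property. For any $(K,B)$-algorithm run on $f+\xi$, the joint law of $\theta$ and the output is within total variation $1/100$ of a law under which the output is independent of $\theta_{>K}$.

Appendix A.3 proves this lemma and combines the three parts.

## 5 Related Work

**Variance and data reuse.** Clipping the other agents' ratios is proposed in [1, 15]. In single-agent learning, Metelli et al. [16] penalize the second moment of the importance ratio. Carmon et al. [17] reweight samples within a ball to reduce the parallel depth of convex optimization. Algorithm 1 uses both ideas, together with the logarithmic barrier studied for potential games in [18]. Xiong and Singh [10] use importance sampling to obtain $O(\varepsilon^{-3/4})$ communication rounds, assuming lower bounds on action gaps and on best-action probabilities. Theorem 2 with large $\alpha$ excludes a $\mathrm{poly}(N)\,\varepsilon^{-3/4}$ bound without such assumptions.

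**Convergence rates with independent actors.** Exact-gradient rates for Markov potential games appear in [8, 9, 18, 19], and [9] focuses on the dependence on $N$. Song et al. [5] give a sample-based coordinate ascent method. These works bound the largest individual gap. We are not aware of an earlier sublinear iteration bound for NashConv, or of a polynomial lower bound in $N$ for arbitrary algorithms with exact advantages.

**Lower bounds for adaptive algorithms.** Hiding one random direction per round goes back to Nemirovski [20]. Round lower bounds are known for unconstrained stationary points [21] and for local search [22]. Babichenko and Rubinstein [23] prove exponential lower bounds for equilibria of potential games at very high accuracy. Our pointer, like their construction, represents a real coordinate by an average of many agents. Hadiji et al. [24] explain why exact mixed-strategy queries obstruct standard lower bound techniques. The divergence calculation in Lemma 6 follows work on adaptive sensing [13, 14].

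## 6 Conclusion

We determined, up to a logarithmic factor, how many batches a cooperative team needs to bring its total gap to $\varepsilon$. Reusing data across sequential updates saves a factor of order $\sqrt{N/A}$ over updating one agent per batch when $A\le N$. A constant-variance trust region achieves this saving, and exact advantages do essentially no better.

The results have limitations. The batch size in Theorem 1 is a large polynomial that we have not optimized, and we report no experiments. We do not claim that the dependence on $S$, $H$ and $D$ is tight. The growth in $N$ concerns the sum of the gaps and does not apply to the largest gap. It remains open whether the optimal rate can be reached with only one exact gradient per iteration.

## Appendix A Omitted Proofs

### A.1 Omitted results of Convergence Rate

**Proof of Lemma 1.** The formula for the mean follows by changing measure from $\boldsymbol\nu$ to $\boldsymbol\pi$. Given the past and $s_t$, the factor of $\Re$ at time $t$ has second moment
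$$\prod_i\sum_b\frac{\pi^i(b|s_t)^2}{\nu^i(b|s_t)}\le(1-\omega)^{-N}e^{\chi^2(\boldsymbol\pi)}\le e^{1/(2H)}.$$
Since $\gamma e^{1/(2H)}\le e^{-1/(2H)}\le1-\frac1{3H}$, we have $\mathbb E\,e^{t_1/(2H)}\le3$, and likewise for $t_2$. Hence $\mathbb E\,\Re^2\le9e^{1/2}\le15$.

In $\widehat Q_x(b)$, the ratio of agent $i$ at time $t_1$ is replaced by $\mathbf 1\{s_{t_1}=s,\,a^i_{t_1}=b\}/\nu_x(b)$. The original factor has conditional second moment at least 1, and the replacement has at most $A/\omega=8NHA$. This gives the bound $15H^2\cdot8NHA$. ∎

**Lemma 7 (One-block Difference).** Replacing $\pi_x$ by $(1-t)\pi_x+tq$ changes $J$ by $(1+\kappa)\,t\langle g_x,q\rangle$ for some $|\kappa|\le tH$.

*Proof.* Let $x=(i,s)$ and let $\widetilde{\boldsymbol\pi}$ be the new policy. The performance difference lemma [6] states that
$$J(\widetilde{\boldsymbol\pi})-J(\boldsymbol\pi)=\mathbb E_{s'\sim d^{\widetilde{\boldsymbol\pi}},\,\boldsymbol a\sim\widetilde{\boldsymbol\pi}}A_{\boldsymbol\pi}(s',\boldsymbol a),$$
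where $A_{\boldsymbol\pi}$ is the joint advantage. Here this equals $d^{\widetilde{\boldsymbol\pi}}(s)\,t\langle A^i_{\boldsymbol\pi}(s,\cdot),q\rangle$.

Write $d^{\boldsymbol\pi}(s)=(1-\gamma)h/(1-R)$, where $h$ is the expected discount at the first visit to $s$ and $R\le\gamma$ is the expected discount at the first return. The value $h$ does not depend on $\pi_x$. The value $R$ is affine in $\pi_x$, so it changes by at most $t$. Therefore $d^{\widetilde{\boldsymbol\pi}}(s)=(1+\kappa)d^{\boldsymbol\pi}(s)$ with $\kappa=(\widetilde R-R)/(1-\widetilde R)$, and $|\kappa|\le tH$. ∎

**Proof of Lemma 2.** Let $\Psi=\Phi-\beta\chi^2$. Consider an update in step (b). Accuracy gives $\langle g_x,q\rangle\ge\langle\hat g_x,q-\pi_x\rangle-2\zeta$. By Lemma 7 and the concavity of $\mathcal L_x$, the increase in $\Psi$ is at least
$$t\big(\mathcal L_x(q)-\mathcal L_x(\pi_x)\big)-2t\zeta-t^2H^2\ge\zeta^2/H^2.$$
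By induction over iterations, $\Psi$ starts at $\Phi(\bar{\boldsymbol\pi})\ge0$, and it never exceeds 1. So there are at most $H^2/\zeta^2$ such updates. Every sweep but the last contains one, which bounds the number of estimates.

Until step (a) is applied, we also have $\Phi(\boldsymbol\pi)\ge\Phi(\bar{\boldsymbol\pi})+\beta\chi^2(\boldsymbol\pi)$. This proves the claim for an iteration that ends in step (c).

In step (a), $g_x(b)\ge5\beta$, so Lemma 7 shows that $J$ increases by at least $5\beta/(4H)$. The barrier term falls by at most $-A\tau\log(1-\frac1{2H})\le A\tau/H\le\beta/H$. The net gain is at least $\beta/(4H)$. ∎

**Proof of Lemma 3.** Let $\Gamma_x=\max_bg_x(b)$. Step (a) did not apply, so $\Gamma_x\le7\beta$ for all $x$. If $\beta=\varepsilon/(7NS)$, this finishes the proof. Otherwise $\beta^2/\tau=7\varepsilon H/400$.

Fix $x$, let $q$ maximize $\mathcal L_x$, and put $\chi_x=\chi^2(q\|\bar\pi_x)$. Strong concavity and the failure of the test in step (b) give
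$$\beta\sum_b\frac{(q_b-\pi_x(b))^2}{\bar\pi_x(b)}\le\mathcal L_x(q)-\mathcal L_x(\pi_x)\le4\zeta=\beta\eta^2.$$
Hence $\|q-\pi_x\|_1\le\eta$ and $\chi_x\le2\chi^2(\pi_x\|\bar\pi_x)+2\eta^2$. By (2), it follows that $\sum_x\chi_x\le1/H$.

Let $b$ attain $\Gamma_x$ and put $\varrho=q_b/\bar\pi_x(b)$. The maximizer $q$ is interior, so the derivative of $\mathcal L_x$ along $e_b-q$ vanishes:
$$\hat g_x(b)-\langle\hat g_x,q\rangle=A\tau-\tau/q_b+2\beta(\varrho-1-\chi_x).$$
With $w=2\beta(\varrho-1)-\tau/q_b$, we obtain
$$\Gamma_x\le A\tau+w+2\zeta+H\eta.\tag{5}$$
There are three cases.

- If $w\le0$, we drop $w$ from (5).
- If $\varrho\le2$, the AM–GM inequality gives $w\le\beta^2q_b(\varrho-1)^2/\tau\le2\beta^2\chi_x/\tau$.
- If $\varrho>2$ and $w>0$, then $\chi_x\ge q_b(\varrho-1)^2/\varrho\ge q_b(\varrho-1)/2\ge\tau/(4\beta)$. Thus $\Gamma_x\le7\beta\le28\beta^2\chi_x/\tau$.

In every case $\Gamma_x\le A\tau+28\beta^2\chi_x/\tau+2\zeta+H\eta$. Summing over the $NS$ blocks gives
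$$\mathcal G(\boldsymbol\pi)\le\frac\varepsilon7+0.49\,\varepsilon+\frac\varepsilon8+\frac\varepsilon8<\varepsilon.\qquad∎$$

**Proof of Theorem 1.** Let $\bar K=1+4H/\beta$, which is the stated iteration bound, and let $E=\lceil NS(1+H^2/\zeta^2)\rceil$. Divide each batch into $E$ parts of $\lceil480H^3NA^2E\bar K/(\zeta^2\delta)\rceil$ trajectories.

Given the anchor, each part is independent of the policy at which it is used. An estimate is accurate if its $A$ averages are each within $\zeta/2$ of their means. By Lemma 1 and Chebyshev's inequality, this fails with conditional probability at most $\delta/(E\bar K)$.

Until the first failure, Lemma 2 allows at most $\bar K$ iterations with at most $E$ estimates each. By a union bound, no failure occurs with probability at least $1-\delta$. Lemma 3 and (1) complete the proof. ∎

### A.2 Omitted results of the Hard Game

Let $X$ be a sum of independent Bernoulli variables and $y=(X-m)/L$. Since $L^2=8m\ell$ and $5L\le m$, the multiplicative Chernoff bounds give, for $|t|\le3$,
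$$\bar y\le t\ \Rightarrow\ \Pr(y\ge t+1)\le e^{-\ell},\qquad \bar y\ge t\ \Rightarrow\ \Pr(y\le t-1)\le e^{-\ell}.\tag{6}$$
Define
$$\sigma(y)=\frac1{1+e^{-\ell y}},\qquad\psi(y)=\sigma(y-2),\qquad\phi(y)=\frac18\int_{-4}^4\sigma(y-t)\,dt.$$
The functions $\psi$ and $\phi$ are increasing with values in $(0,1)$. From $\sigma'=\ell\sigma(1-\sigma)$ we get:

- The logarithms of $\psi,\phi,\psi',\phi'$ are $\ell$-Lipschitz.
- $\psi(y)\le e^{-\ell}$ for $y\le1$, and $\psi(y)\ge1/2$ for $y\ge2$.
- $\phi'(y)\ge1/20$ for $|y|\le4$.
- $\psi'(y),\phi'(y)\le\ell e^{-\ell}$ for $|y|\ge5$.

**Proof of Lemma 4.** Let $X_j$ count the agents of the internal register that match $\theta_j$, and let $y_j=(X_j-m)/L$. Define
$$\begin{aligned}G=\frac12&+\frac1{4T}\Big(\mathbf 1\{u_{\rm in}\ge0.6\}\phi(y_1)+\sum_{j=2}^T\big[\psi(y_{j-1})\phi(y_j)-\psi(-y_{j-1})\phi(-y_j)\big]\Big)\\&+\frac14\Big(\psi(y_T)\,u_{\rm out}-\psi(-y_T)(1-u_{\rm out})\Big).\end{aligned}\tag{7}$$
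This function takes values in $[0,1]$ and is nondecreasing in $u_{\rm in}$, $u_{\rm out}$ and every $y_j$. Suppose the input is active and the output is not complete.

*Case 1: $|\bar y_T|>3$.* Move the output register to its target and leave the other agents unchanged. By (6), the gain is
$$\tfrac14\,\mathbb E[\psi(y_T)+\psi(-y_T)]\,(1-\bar u_{\rm out})\ge\tfrac14\cdot\tfrac14\cdot\tfrac1{10}>\tfrac1{200}.$$

*Case 2: $|\bar y_T|\le3$.* Let $j^*$ be the first index with $|\bar y_{j^*}|\le3$. Under $\boldsymbol q$, each internal agent plays its entry of $\theta_j$ with probability $\lambda_j=\frac1{2T}+\frac12\mathbf 1\{j=j^*\}$. The terminals are unchanged. The agreement assumption and $m\le n/2$ give
$$\mathbb E_{\boldsymbol q}X_j\ge m-L+\frac{\lambda_jn}2\ge m+7L+\frac n4\mathbf 1\{j=j^*\}.$$

Let $G_j'=\partial G/\partial y_j\ge0$. It is a nonnegative combination of products of at most two of the functions $\psi,\phi,\psi',\phi'$. One agent changes each $y_j$ by at most $1/L$. Along such a change, $G'_j$ therefore varies by a factor of at most $e^{\vartheta}$, where $\vartheta=2\ell/L=L/(4m)\le1/20$. If internal agent $i$ switches to $b$, then
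$$G(b,\boldsymbol a^{-i})-G(\boldsymbol a)\ge\frac1L\sum_jG'_j\Big(e^{-\vartheta}\mathbf 1\{b=\theta_{j,i}\}-e^{\vartheta}\mathbf 1\{a^i=\theta_{j,i}\}\Big),$$
where $G'_j$ is evaluated at $\boldsymbol a$. Substituting into (3) gives
$$\mathrm{Gain}_G(\boldsymbol\pi,\boldsymbol q)\ge\frac{e^{-\vartheta}}L\,\mathbb E_{\boldsymbol\pi}\sum_jG'_j\big(\mathbb E_{\boldsymbol q}X_j-e^{2\vartheta}X_j\big).\tag{8}$$

If $y_j\le5$, then $e^{2\vartheta}X_j\le(1+L/m)(m+5L)\le m+7L$. So the bracket in (8) is nonnegative, and it is at least $n/4$ for $j=j^*$. If $y_j>5$, then $G'_j\le\ell e^{-\ell}$. All terms of this second kind together contribute at least $-N^2e^{-\ell}\ge-1/N$.

By (6) and Hoeffding's inequality, with probability at least $1/2$ we have both $|y_{j^*}|\le4$ and $|y_{j^*-1}|\ge2$. When $j^*=1$, the second condition is replaced by $u_{\rm in}\ge0.6$. On this event $G'_{j^*}\ge1/(160T)$. Since $n/(TL)\ge32$, the gain is at least
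$$\frac12\cdot0.9\cdot\frac{32}{640}-\frac1N>\frac1{200}.\qquad∎$$

**Proof of Lemma 5.** Number the terminal targets $0,\dots,W$, with fractions $u_0,\dots,u_W$, so that $G_k$ joins $k-1$ to $k$. Targets $0$ and $W$ have their own registers and are the terminals of the new gadget. The other terminal targets share nine registers according to $k\bmod9$. The gadgets share nine sets of $R$ internal registers in the same way.

One more register is the pointer. Let $v$ be the fraction of it that plays action 1. Writing $\mathrm{clip}(\cdot,a,b)$ for projection onto $[a,b]$, put
$$z=\mathrm{clip}(3Wv-W,0,W),\qquad w_k=\mathrm{clip}(3-|z-k|,0,1).$$
Define
$$G=\frac14+\frac v4\Big(2\cdot\mathbf 1\{u_{\lfloor z\rfloor}\ge0.8\}-1\Big)+\frac1{48W}\sum_{k=1}^Ww_k\Big(G_k+\mathbf 1\{u_k\ge0.6\}\,u_{k-1}\Big).\tag{9}$$
Since $\sum_kw_k\le5$, the function takes values in $[0,1]$. It is nondecreasing in each argument $u_k$. At any $z$, at most one $w_k$ is rising and at most one is falling. So the last term of (9) is $\frac18$-Lipschitz in $v$.

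*Localization.* Fix $\boldsymbol\pi$ under which target $0$ is active and target $W$ is not complete. Let $z_0$ be the value of $z$ at $v=\bar v$. Put $k_0=\lfloor z_0\rfloor$ and $I=\{k_0-1,k_0,k_0+1\}\cap[0,W]$.

Consider the event that $|v-\bar v|\le1/(6W)$ and $|u_k-\bar u_k|\le0.05$ for all $k\in I$. By Hoeffding's inequality it fails with probability $e^{-\Omega(\sqrt N)}$. On this event, and after any one agent changes its action,
$$|z-z_0|\le1,\qquad|u_k-\bar u_k|<0.1\quad(k\in I).\tag{10}$$
By (3), replacing $G$ with any $[0,1]$-valued function that agrees with it under (10) changes every gain by at most $2Ne^{-\Omega(\sqrt N)}$. For large $N$ this is less than $\mu/(100W)$.

We use this freedom to replace $z$ by $\mathrm{clip}(z,z_0-1,z_0+1)$. Then $\lfloor z\rfloor\in I$ always, and $w_k=1$ whenever $k-1,k\in I$. Only gadgets with $k_0-3\le k\le k_0+4$ and targets with $|k-k_0|\le4$ remain, and these occupy distinct registers. It suffices to find a gain of $\mu/(48W)$ for this local function.

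*Case 1: for some $k-1,k\in I$, target $k-1$ is active and target $k$ is not complete.* Use the deviation supplied by $G_k$. Its internal registers affect no other term, and moving a terminal to its target cannot decrease any term. The gain is at least $\mu/(48W)$.

*Case 2: for some $k-1,k\in I$, target $k$ is active and target $k-1$ is not complete.* Move the register of target $k-1$ to its target. No term decreases. The product $\mathbf 1\{u_k\ge0.6\}u_{k-1}$ gains $\Pr(u_k\ge0.6)(1-\bar u_{k-1})\ge1/20\ge\mu$, and its coefficient is $1/(48W)$.

If neither case applies, every neighbor in $I$ of an active target in $I$ is complete, and hence active. Since $|I|\ge2$, one of the following holds.

*Case 3: all targets in $I$ are complete.* Then $W\notin I$, so $\bar v\le2/3$. By (10), we may also replace the second term of (9) by $v/4$. The function then has slope at least $1/8$ in $v$. Moving the pointer to action 1 gains at least $(1-\bar v)/8\ge1/24$.

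*Case 4: no target in $I$ is active.* Then $0\notin I$, so $\bar v\ge1/3$. We may replace the second term by $-v/4$. Moving the pointer to action 2 gains at least $\bar v/8\ge1/24$.

In all four cases, each outer terminal is left unchanged or moved to its target, as Definition 3 requires. ∎

### A.3 Omitted results of the Lower Bound

**Proof of Lemma 6.** View functions of the joint action as vectors. Let $\lambda=5000KBZ^2$, and let $\xi$ have covariance
$$\Sigma=\lambda\Big(\delta\,\mathrm{Id}+\sum_{p=1}^Z\mathbb E[h_ph_p^\top]\Big).$$
Its diagonal entries are at most $2\lambda Z\delta$, as claimed.

A query $w$ returns $\langle\Sigma^{1/2}w,\ \Sigma^{-1/2}f+\xi_0\rangle$, where $\xi_0$ is standard Gaussian. Project the vectors $\Sigma^{1/2}w$ of iteration $k$ orthogonally to those of earlier iterations, and let $\Pi_k$ be the orthogonal projector onto their span. It has rank at most $B$. The answers are computed from earlier observations and from
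$$Y_k=\Pi_k(\Sigma^{-1/2}f+\xi_0).$$
Given $\theta$, the algorithm's coins and the earlier observations, $\Pi_k\xi_0$ is standard Gaussian on the range of $\Pi_k$.

Define an ideal experiment by using $f_k$ in place of $f$ in $Y_k$. In this experiment $\Pi_k$ depends on $\theta$ only through $\theta_{<k}$, and the output is independent of $\theta_{>K}$. For $p\in\mathcal H_k$, the vector $h_p$ is therefore independent of $\Pi_k$. Since $\mathbb E[h_ph_p^\top]\preceq\Sigma/\lambda$,
$$\mathbb E\|\Pi_k\Sigma^{-1/2}h_p\|^2=\mathbb E\,\mathrm{tr}\big(\Pi_k\Sigma^{-1/2}\mathbb E[h_ph_p^\top]\Sigma^{-1/2}\big)\le B/\lambda.$$
The chain rule for KL divergence and the Cauchy–Schwarz inequality give
$$D_{\rm KL}(\text{ideal}\,\|\,\text{real})=\frac12\sum_{k=1}^K\mathbb E_{\rm ideal}\|\Pi_k\Sigma^{-1/2}(f-f_k)\|^2\le\frac{KZ^2B}{2\lambda}=10^{-4}.$$
Pinsker's inequality finishes the proof. ∎

**Proof of Theorem 2.** Constants in this proof may depend on $\alpha$.

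*Parameters.* If $\varepsilon>10^{-3}\cdot100^{-\lceil4\alpha\rceil}$, take $\Delta=0$ and $W=1$. Otherwise take
$$\Delta=\lceil4\alpha\rceil,\qquad W=\big\lfloor(1000\varepsilon)^{-1/\Delta}/100\big\rfloor.$$
In both cases $1\le W\le N^{1/4}$, $W^\Delta=\Omega(1/\varepsilon)$ and $\frac1{200}(100W)^{-\Delta}\ge5\varepsilon$.

Let $n=\lfloor N/20^{\Delta+1}\rfloor$ and $\ell=30\alpha\log B$. Replace $A$ by $\min\{A,\lfloor n/(200\ell)\rfloor\}$, treating the remaining actions as copies of action 1. This preserves NashConv and maps linear queries to linear queries. For small enough $c$, condition (4) holds.

*The reward.* Start from Lemma 4 and apply Lemma 5 for $\Delta$ levels. The result has at most $20^\Delta$ internal registers, so $N$ agents suffice. Set its outer input fraction identically to 1 and call the resulting function $f$.

List all remaining targets, internal and terminal, in their order along the chain as $\theta_1,\dots,\theta_M$. Draw them independently and uniformly. Here $M=W^\Delta(T+1)\le N^{\alpha+1}$, and $\theta_M$ is the outer output. For small enough $c$, the hypothesis on $K$ gives $K<M$.

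By (6), all agreement assumptions of Lemma 4 hold with probability at least $1-M^2e^{-\ell}\ge0.99$. In that case,
$$\text{every }\boldsymbol\pi\text{ under which }\theta_M\text{ is not complete has }\mathrm{NC}\ge5\varepsilon\text{ in the game }f.\tag{11}$$

*Hiding the targets.* Expand (7) and (9). Apart from a function independent of $\theta$, the reward $f$ is a sum of $O(M)$ terms. Each is a product of three factors:

- a function bounded by 1 that does not depend on $\theta$;
- a *gate* of some index $j$, which is $\psi(\pm y_j)$, $\mathbf 1\{u_j\ge0.6\}$ or $\mathbf 1\{u_j\ge0.8\}$;
- either a $[0,1]$-valued function determined by $\theta_{j+1}$ (possibly constant), or a fraction $u_{j'}$ with $1\le j'<j$.

Gates of index 0 are constant. For $j\ge1$ and any fixed joint action, a gate has second moment at most $2e^{-\ell}$ over the choice of $\theta_j$. This follows from (6), the bound $\psi(1)\le e^{-\ell}$, and Hoeffding's inequality.

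In each term that contains $u_{j'}$, expand
$$u_{j'}=\frac1n\sum_{i,b}\mathbf 1\{\theta_{j',i}=b\}\,\mathbf 1\{a^i=b\},$$
and treat $\mathbf 1\{\theta_{j',i}=b\}$ as a scalar coefficient $c_p$. The terms of index $j\ge1$ then take the form $c_ph_p$, where $h_p$ depends only on $\theta_j$ and $\theta_{j+1}$. There are $Z\le N^{\alpha+4}$ of them.

Let $\mathcal H_k$ collect the terms of index at least $k$. The rest of $f$ depends only on $\theta_{\le k}$, so Lemma 6 applies with $\delta=2e^{-\ell}$. Our choice of $\ell$ gives $\mathrm{Var}\,\xi(\boldsymbol a)\le\varepsilon^2/N^4$. A union bound over at most $N^N$ joint actions shows that $\|\xi\|_\infty\le\varepsilon/N$ with probability at least $0.99$.

*Conclusion.* Run the algorithm on $r=\frac14+\frac12(f+\xi)$, extending its behavior arbitrarily to answers that no valid game produces. If a policy is independent of $\theta_M$, then $\bar u_M$ is an average of $n$ independent $[0,1]$ variables of mean $1/A\le1/2$. So $\theta_M$ is complete under that policy with probability at most $0.01$. By Lemma 6, it is complete under the actual output with probability at most $0.02$.

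Thus, with probability at least $0.96$, the reward $r$ takes values in $[0,1]$, and (3) and (11) give
$$\mathrm{NC}\ge\tfrac12\big(5\varepsilon-2N\|\xi\|_\infty\big)>\varepsilon.$$
By averaging, some fixed valid $r$ makes the algorithm fail with probability at least $9/10$. ∎

**Proof of Corollary 3.** We may take $B=\lceil N^\alpha\rceil$. Let $N_0=\lfloor N^\kappa\rfloor$ and $k=\lfloor N/N_0\rfloor$. Given a binary-action game $r_0$ with $N_0$ agents, replace each agent by a group of $k$ agents whose parity is its action. A linear query to the new game is a linear query to $r_0$.

At a deterministic joint policy, every member of a group can flip the group's parity. So NashConv in the new game is exactly $k$ times that of the parity profile in $r_0$. The algorithm therefore solves $r_0$ to accuracy $\varepsilon/k\ge N_0^{-O(1)}$. Theorem 2 gives $K=\Omega(k/\varepsilon)=\Omega(N^{1-\kappa}/\varepsilon)$. ∎

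**Proof of Proposition 4.** Apply Lemma 6 with constant $\theta_1,\dots,\theta_K$ and a uniform joint action $\theta_{K+1}$. Take $f=h_1=\mathbf 1\{\boldsymbol a=\theta_{K+1}\}$, $f_k=0$ and $\delta=A^{-N}$.

For small $c$, a union bound gives $\|\xi\|_\infty\le1/8$ with probability at least $0.99$. By Lemma 6 and Markov's inequality, the output gives $\theta_{K+1}$ mass above $1/2$ with probability at most $0.01+2A^{-N}\le0.02$. Outside these exceptional events, it is at least $\frac12(\frac12-\frac14)=\frac18$-suboptimal for $r=\frac14+\frac12(f+\xi)$. Averaging yields a fixed game. ∎
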